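# A Leverage Proof of Asymptotic Normality for Local Linear Estimates in Partly Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton and Truong (1997) estimated $\alpha$ in the model $E(Y\mid X,B)=\alpha B+m(X)$, $X\in\mathbb R^2$, by partial regression with a local linear smoother. We give a short proof that this estimate is asymptotically normal. We assume that $X$ is bounded, that $m$ and the regression of $B$ on $X$ have bounded second derivatives, that the usual moment and identifiability conditions hold, and that the bandwidth matrix satisfies $\|H\|\to0$ and $n|H|\to\infty$. The kernel is continuous with compact support. If it is nonnegative and positive at the origin, a deterministic inequality for leverages controls the smoother, and $X$ need not have a density. Other kernels are covered if $X$ has a bounded density, $n|H|^2\to\infty$, and the local moment matrices are uniformly nonsingular.

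The published theorem needs a correction. The normal limit holds about the conditional mean of the estimate. For centering at $\alpha$ we give a necessary and sufficient condition, which holds when $n\|H\|^8\to0$ and can fail otherwise. The companion results for $m$ follow at sample points and at fixed points where the local design is nondegenerate.

*Key words and phrases:* partly linear model, partial regression, local linear smoother, leverage, root-$n$ consistency.

## 1. INTRODUCTION

Consider a response $Y$, a real covariate $B$ and a covariate $X\in\mathbb R^2$ that follow the partly linear model

$$E(Y\mid X,B)=\alpha B+m(X),\tag{1.1}$$

with $\alpha$ and the smooth function $m$ both unknown. The partial regression method of Denby [4], Speckman [12] and Robinson [11] smooths $Y$ and $B$ on $X$ and regresses one set of residuals on the other. Hamilton and Truong [8] carried this out with local linear smoothers. Their main result, Theorem 3 of [8], is that the estimate $\hat\alpha$ is asymptotically normal at the root-$n$ rate without undersmoothing $m$. Our purpose is to give a simpler proof.

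Speckman [12] showed how such results follow from bounds on the smoother matrix. For local linear smoothers, the work lies in obtaining those bounds. The usual route is to prove that the random local design matrices converge uniformly and then to invert them. This is done with Hoeffding's inequality in [8], and with a uniform convergence theorem for kernel averages by Fan and Huang [7]. See also Linton [9] for higher-order expansions. The analysis is easier when the smoother is an orthogonal projection, as in Chen [3], Donald and Newey [6], and Cattaneo, Jansson and Newey [2], because a projection has norm at most one and trace equal to its rank for every design.

We show that a local linear smoother satisfies similar bounds for every design, provided the kernel is nonnegative and positive at the origin. Divide the plane into cells of the size of the bandwidth. The squared length of each row of the smoother matrix is at most a constant times the leverage of that observation in the ordinary linear regression on its own cell. The leverages in a cell add up to at most three. This fact replaces the convergence and inversion of design matrices, the exponential inequality, and all consideration of the boundary. The rest of the proof uses second moments and Lyapounov's theorem. A separate fourth-moment bound extends the result to other kernels under a nonsingularity condition.

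The ingredients have precedents. Loader [10, Chapter 2] bounds the squared length of a local regression weight vector by the influence value of the same fit. Counting kernel-sized cells goes back to work on local averages by Devroye and Wagner [5] and Spiegelman and Sacks [13]. Bertin and Klutchnikoff [1] use the population analogue of leverage, the Christoffel function, for density estimation on irregular domains. Our treatment of $\hat\alpha$, once the matrix bounds are available, follows the pattern of [6, 12]. What we add is the comparison with leverages within cells, for which we know of no earlier source.

Theorems 1 and 3 of [8] are false exactly as printed, so we prove corrected versions. Lemma 5 of [8] omits a factor $n^{1/2}$, which conceals a bias of order $\|H\|^4$. A bias of this order is familiar from [7, 12]. Also, the conditions of [8] admit pairs of kernels and supports for which the estimate does not exist. We give an example of each failure. The principal conclusion of [8], root-$n$ normality at the bandwidth order $n^{-1/6}$, holds under the conditions below.

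Section 2 defines the estimates. Section 3 states the results and compares them with those of [8]. Section 4 contains the proofs.

## 2. METHOD

The data $(X_i,B_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,B,Y)$. Let $K$ be a kernel on $\mathbb R^2$, and let $H=H_n$ be a nonrandom symmetric positive definite matrix with determinant $|H|$. For $x\in\mathbb R^2$, put

$$K_j(x)=K\{H^{-1}(X_j-x)\},\qquad z_j(x)=\begin{pmatrix}1\\ H^{-1}(X_j-x)\end{pmatrix},\qquad G(x)=\sum_jK_j(x)z_j(x)z_j(x)'.$$

With $a=(1,0,0)'$, the local linear weights at $x$ are

$$S_j(x)=a'G(x)^+z_j(x)K_j(x),\qquad \mathbf S(x)=(S_1(x),\dots,S_n(x))'.\tag{2.1}$$

Here $G^+$ is the Moore–Penrose inverse, so these are the weights of [8] whenever the latter exist. If $K\ge0$, then $\mathbf S(x)'\mathbf v=p(x)$ for an affine function $p$ that minimizes $\sum_jK_j(x)\{v_j-p(X_j)\}^2$.

If $a$ is in the range of $G(x)$, then $\sum_jS_j(x)z_j(x)'=a'G(x)^+G(x)=a'$. Equivalently,

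$$\sum_jS_j(x)p(X_j)=p(x)\qquad\text{for every affine }p.\tag{2.2}$$

Thus (2.2) holds when $G(x)$ is invertible. It also holds at every sample point when $K\ge0$ and $K(0)>0$. In that case $G(X_i)-K(0)aa'$ is positive semidefinite, so $a$ is orthogonal to the null space of $G(X_i)$.

Let $\mathbf S$ be the matrix with rows $\mathbf S(X_i)'$, and write $\tilde{\mathbf v}=(\mathbf I-\mathbf S)\mathbf v$ for $\mathbf v\in\mathbb R^n$. With $\mathbf B=(B_i)$ and $\mathbf Y=(Y_i)$, the estimates are

$$\hat\alpha=\frac{\tilde{\mathbf B}'\tilde{\mathbf Y}}{\tilde{\mathbf B}'\tilde{\mathbf B}},\qquad \hat m(x)=\mathbf S(x)'(\mathbf Y-\hat\alpha\mathbf B).$$

Lemma 3 shows that the denominator is positive with probability tending to one. Statements about the estimates refer to that event.

## 3. RESULTS

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. Put

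$$u(x)=E(B\mid X=x),\qquad \eta=B-u(X),\qquad \varepsilon=Y-\alpha B-m(X),\qquad N=n|H|.$$

*Condition 1.* The second partial derivatives of $m$ and $u$ exist and are bounded on $\mathbb R^2$.

*Condition 2.* $X$ takes its values in a compact set $C$.

*Condition 3.* $E(\varepsilon^2\mid X,B)$ and $E(\eta^2\mid X)$ are bounded, and $\tau^2=E\eta^2>0$.

If $\tau=0$, then $B=u(X)$ and $\alpha$ is not identified.

*Condition 4.* $\|H\|\to0$ and $N\to\infty$.

When $X$ has a density $f$, define the local moment matrix

$$\Gamma_n(x)=N^{-1}EG(x)=\int K(v)\begin{pmatrix}1&v'\\ v&vv'\end{pmatrix}f(x+Hv)\,dv.$$

*Condition 5.* $K$ is continuous with compact support, and at least one of the following holds:

(a) $K\ge0$ and $K(0)>0$;

(b) $X$ has a bounded density, $n|H|^2\to\infty$, and $\limsup_n\sup_{x\in C}\|\Gamma_n(x)^{-1}\|<\infty$.

Case (a) contains the usual kernels. Case (b) allows kernels that change sign or vanish at the origin. The last condition is used for the normal limits.

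*Condition 6.* $E(\varepsilon^2\mid X,B)$ is bounded away from zero, and $E(|\varepsilon|^{2+\delta}\mid X,B)$ is bounded for some $\delta>0$.

As in [8], the symbols $P_n$, $E_n$, $\mathrm{var}_n$ and $\mathrm{SD}_n$ indicate conditioning on all the pairs $(X_i,B_i)$, and $\Phi$ is the standard normal distribution function. Let $\mathbf M$, $\mathbf U$, $\boldsymbol\eta$ and $\boldsymbol\varepsilon$ have entries $m(X_i)$, $u(X_i)$, $\eta_i$ and $\varepsilon_i$. Put

$$\mathbf V=\mathrm{diag}(E_n\varepsilon_i^2),\qquad \mathbf b=(\mathbf I-\mathbf S)'\tilde{\mathbf B}.$$

We begin with the first two conditional moments of $\hat\alpha$.

**THEOREM 1.** *Under Conditions 1–5,*

$$E_n\hat\alpha-\alpha=\frac{\tilde{\mathbf B}'\tilde{\mathbf M}}{\|\tilde{\mathbf B}\|^2}=O_p(\|H\|^4+n^{-1/2}\|H\|^2),\qquad \mathrm{var}_n(\hat\alpha)=\frac{\mathbf b'\mathbf V\mathbf b}{\|\tilde{\mathbf B}\|^4}=O_p(n^{-1}).$$

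The proof is in subsection 4.1. The term $\|H\|^4$ is absent from [8], and Remark 2 shows that it is needed. The corresponding result for $\hat m$ is proved in subsection 4.2.

**THEOREM 2.** *Under Conditions 1–5, for each fixed $i$,*

$$E_n\hat m(X_i)-m(X_i)=O_p(\|H\|^2),\qquad \mathrm{var}_n[\hat m(X_i)]=O_p(N^{-1}).$$

The main result is the following.

**THEOREM 3.** *Under Conditions 1–6,*

$$\sup_t\left|P_n\left(\frac{\hat\alpha-E_n\hat\alpha}{\mathrm{SD}_n(\hat\alpha)}\le t\right)-\Phi(t)\right|=o_p(1).\tag{3.1}$$

*The relation*

$$P_n\left(\frac{\hat\alpha-\alpha}{\mathrm{SD}_n(\hat\alpha)}\le t\right)=\Phi(t)+o_p(1),\qquad t\in\mathbb R,\tag{3.2}$$

*holds if and only if $n^{-1/2}\tilde{\mathbf U}'\tilde{\mathbf M}=o_p(1)$. In particular, it holds if $n\|H\|^8\to0$. Whenever (3.2) holds, $(\hat\alpha-\alpha)/\mathrm{SD}_n(\hat\alpha)$ also converges unconditionally to the standard normal distribution.*

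The proof is in subsection 4.3. Relation (3.2) is the conclusion stated in [8], so under our conditions the theorem gives that conclusion in every case where it is true.

**THEOREM 4.** *Assume Conditions 1–6 and that $X$ has a bounded density. Let $x$ be a fixed point with $\|\Gamma_n(x)^{-1}\|=O(1)$. Then*

$$\hat m(x)-m(x)=O_p(N^{-1/2}+\|H\|^2)$$

*and*

$$P_n\left(\frac{\hat m(x)-E_n\hat m(x)}{\mathrm{SD}_n[\hat m(x)]}\le t\right)=\Phi(t)+o_p(1),\qquad t\in\mathbb R.$$

*The normal limit also holds unconditionally.*

The proof is in subsection 4.4. Under the density and kernel conditions of [8], every interior point of the support qualifies, since $\Gamma_n(x)\to f(x)\,\mathrm{diag}(1,\mu,\mu)$ with $\mu=\int v_1^2K(v)\,dv>0$. For $H=hI$ with $h$ of order $n^{-1/6}$, Theorems 3 and 4 give root-$n$ normality of $\hat\alpha$ together with the rate $n^{-1/3}$ for $\hat m(x)$.

*Further Remarks.* 1. The conditions of Theorem 3 in [8] imply our Conditions 1–4 and 6, and all of Condition 5(b) except the bound on $\Gamma_n^{-1}$. The proofs in [8] rest on Lemma 1 of that paper, which is used to bound $NG(x)^{-1}$ uniformly on the support. By (4.8) below, $G(x_n)/N-\Gamma_n(x_n)=o_p(1)$ for every sequence $x_n$, so such a bound forces the bound on $\Gamma_n^{-1}$. Case (b) therefore includes every setting in which that lemma is valid. Case (a) applies whether it is valid or not.

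2. Let $X$ be uniform on $[0,1]^2$, and let $u(x)=m(x)=\|x\|^2$. Let $\eta$ and $\varepsilon$ be standard normal, independent of each other and of $X$. Take the product Epanechnikov kernel and $H=hI$, with $h=n^{-\gamma}$ and $0<\gamma<1/4$. All the conditions of [8] hold. We show in subsection 4.6 that the conditional bias of $\hat\alpha$ has exact order $h^4$, contrary to Theorem 1 of [8]. For $\gamma\le1/8$, relation (3.2) fails. For $\gamma<1/8$, the ratio $(\hat\alpha-\alpha)/\mathrm{SD}_n(\hat\alpha)$ tends to infinity in probability.

3. Some restriction such as Condition 5 is also needed. Take $K(v)=K_0(v_1)K_0(v_2)$, where $K_0$ is a continuous even density supported on $\{1\le|t|\le2\}$. Let $X$ be uniform on the triangle $\{0\le4x_2\le x_1\le1\}$, and let $H=hI$ with $h=n^{-1/6}$. These choices are allowed in [8]. If $X_{i1}\le h$ and $|X_{j1}-X_{i1}|\le2h$, then $|X_{j2}-X_{i2}|\le3h/4$. Hence $G(X_i)=0$ whenever $X_{i1}\le h$. Since $nP(X_{11}\le h)=nh^2\to\infty$, the estimate of [8] is undefined with probability tending to one.

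## 4. PROOFS

Throughout, $c$ denotes a positive constant that may change from line to line. Choose $r>0$ and an integer $k\ge1$ such that $K$ vanishes outside $[-kr,kr]^2$. In case (a), take $r$ so small that $K\ge\kappa=K(0)/2$ on $[-r,r]^2$.

Partition the plane into the *cells*

$$H\{r\nu+[0,r)^2\},\qquad \nu\in\mathbb Z^2.$$

For a cell $Q$, let $Q^*$ be the block of $(2k+1)^2$ cells centered at $Q$. We write $i\in Q$ for $X_i\in Q$, and likewise for $Q^*$. Three facts will be used.

- If $i\in Q$ and $j\notin Q^*$, then $S_j(X_i)=0$.
- Each point lies in exactly $(2k+1)^2$ blocks.
- At most $c|H|^{-1}$ cells meet $C$, because the cells have area $r^2|H|$ and bounded diameter.

All the bounds on $\mathbf S$ will come from the single quantity

$$L=\max_Q\sum_{i\in Q}\|\mathbf S(X_i)\|^2.$$

**LEMMA 1.** *Under Condition 5(a), for every configuration of the sample, (2.2) holds at all sample points and $L\le3\kappa^{-1}\max K$. Under Conditions 2, 4 and 5(b), with probability tending to one, (2.2) holds at all sample points and $L\le c$.*

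*Proof.* We treat case (a) here and case (b) in subsection 4.5. Relation (2.2) was checked in Section 2.

Fix an occupied cell $Q$. As $p$ ranges over the affine functions, the vectors $(p(X_j))_{j\in Q}$ form a space of dimension at most three. Let $\Pi$ be the orthogonal projection onto this space, and let $\ell_i=\Pi_{ii}=\sum_{j\in Q}\Pi_{ij}^2$ be the leverage of $X_i$. Then $\sum_{i\in Q}\ell_i=\mathrm{tr}\,\Pi\le3$.

Given $i\in Q$ and $\mathbf v\in\mathbb R^n$, let $p$ be the weighted least squares fit to $\mathbf v$ at $X_i$, so that $\mathbf S(X_i)'\mathbf v=p(X_i)$. Then

$$p(X_i)^2\le\ell_i\sum_{j\in Q}p(X_j)^2\le\frac{\ell_i}{\kappa}\sum_{j=1}^nK_j(X_i)p(X_j)^2\le\frac{\ell_i}{\kappa}\sum_{j=1}^nK_j(X_i)v_j^2.$$

The first step is the Cauchy–Schwarz inequality applied to $p(X_i)=\sum_{j\in Q}\Pi_{ij}p(X_j)$. The second uses $K\ge0$ and $K_j(X_i)\ge\kappa$ for $j\in Q$. The third holds because a least squares fit has no greater weighted norm than the data.

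Taking the supremum over unit vectors $\mathbf v$ gives $\|\mathbf S(X_i)\|^2\le\ell_i\kappa^{-1}\max K$. Now sum over $i\in Q$. ∎

**LEMMA 2.** *Under Conditions 1, 2, 4 and 5,*

$$\|\mathbf S\|^2=O_p(|H|^{-1}),\qquad \|\mathbf S\|_{\rm op}=O_p(1),\qquad \|\tilde{\mathbf M}\|^2+\|\tilde{\mathbf U}\|^2=O_p(n\|H\|^4).$$

*Proof.* Summing over the occupied cells gives $\|\mathbf S\|^2\le cL|H|^{-1}$. By the Cauchy–Schwarz inequality, for every $\mathbf v$,

$$\|\mathbf S\mathbf v\|^2\le\sum_i\Big(\sum_j|S_j(X_i)v_j|\Big)^2\le L\sum_Q\sum_{j\in Q^*}v_j^2=(2k+1)^2L\|\mathbf v\|^2.\tag{4.1}$$

Let $g$ be $m$ or $u$, and suppose that (2.2) holds at $x$. The weights reproduce the linear Taylor polynomial of $g$ at $x$, and they vanish unless $\|X_j-x\|\le c\|H\|$. Hence

$$\Big|\sum_jS_j(x)g(X_j)-g(x)\Big|\le c\|H\|^2\sum_j|S_j(x)|.\tag{4.2}$$

Put $x=X_i$, square, and sum over $i$. By (4.1) with $\mathbf v=(1,\dots,1)'$, the result is at most $cLn\|H\|^4$. Lemma 1 completes the proof. ∎

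The next lemma says that $\tilde{\mathbf B}$ and $\mathbf b$ both behave like the vector $\boldsymbol\eta$, whose entries are independent.

**LEMMA 3.** *Under Conditions 1–5,*

$$n^{-1}\|\tilde{\mathbf B}\|^2\xrightarrow{p}\tau^2,\qquad n^{-1}\|\mathbf b\|^2\xrightarrow{p}\tau^2,\qquad \max_i|b_i|=o_p(n^{1/2}).$$

*Proof.* Given $X_1,\dots,X_n$, the $\eta_i$ are independent and centered, with bounded variances. So for any matrix $\mathbf A$ that depends only on the $X_i$,

$$E(\|\mathbf A\boldsymbol\eta\|^2\mid X_1,\dots,X_n)\le c\|\mathbf A\|^2,\qquad\text{whence}\qquad\|\mathbf A\boldsymbol\eta\|=O_p(\|\mathbf A\|).\tag{4.3}$$

In particular, $\|\mathbf S\boldsymbol\eta\|$ and $\|\mathbf S'\boldsymbol\eta\|$ are $O_p(|H|^{-1/2})=o_p(n^{1/2})$. Lemma 2 now shows that both

$$\tilde{\mathbf B}-\boldsymbol\eta=\tilde{\mathbf U}-\mathbf S\boldsymbol\eta\qquad\text{and}\qquad\mathbf b-\boldsymbol\eta=(\mathbf I-\mathbf S)'(\tilde{\mathbf B}-\boldsymbol\eta)-\mathbf S'\boldsymbol\eta$$

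have norm $o_p(n^{1/2})$. It remains to check the assertions for $\boldsymbol\eta$ itself. The law of large numbers gives $n^{-1}\|\boldsymbol\eta\|^2\to\tau^2$, and for $t>0$,

$$P\big(\max_i|\eta_i|>tn^{1/2}\big)\le t^{-2}E\big(\eta^21_{\{|\eta|>tn^{1/2}\}}\big)\to0.\qquad∎$$

**LEMMA 4.** *Assume Condition 6. Let $\mathbf w\in\mathbb R^n$ depend only on the pairs $(X_i,B_i)$, with $\max_i|w_i|/\|\mathbf w\|=o_p(1)$. Then*

$$\sup_t\big|P_n\{\mathbf w'\boldsymbol\varepsilon/\mathrm{SD}_n(\mathbf w'\boldsymbol\varepsilon)\le t\}-\Phi(t)\big|=o_p(1).$$

*Proof.* Under $P_n$ the $\varepsilon_i$ are independent and centered, and

$$\frac{\sum_iE_n|w_i\varepsilon_i|^{2+\delta}}{(\mathbf w'\mathbf V\mathbf w)^{1+\delta/2}}\le c\left(\frac{\max_i|w_i|}{\|\mathbf w\|}\right)^{\delta}.$$

Every subsequence has a further subsequence along which the right side tends to zero almost surely. Along it, Lyapounov's central limit theorem applies to the conditional distributions. The convergence is uniform in $t$ because $\Phi$ is continuous. ∎

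### 4.1. Proof of Theorem 1

Since $\tilde{\mathbf Y}=\alpha\tilde{\mathbf B}+\tilde{\mathbf M}+(\mathbf I-\mathbf S)\boldsymbol\varepsilon$,

$$\hat\alpha-\alpha=\frac{\tilde{\mathbf B}'\tilde{\mathbf M}+\mathbf b'\boldsymbol\varepsilon}{\|\tilde{\mathbf B}\|^2}.\tag{4.4}$$

This gives both formulas. The variance bound follows from Lemma 3 and $\mathbf b'\mathbf V\mathbf b\le c\|\mathbf b\|^2$.

For the bias, apply (4.3) to the row vector $\tilde{\mathbf M}'(\mathbf I-\mathbf S)$, whose norm is $O_p(n^{1/2}\|H\|^2)$ by Lemma 2. This yields

$$\tilde{\mathbf B}'\tilde{\mathbf M}=\tilde{\mathbf U}'\tilde{\mathbf M}+\tilde{\mathbf M}'(\mathbf I-\mathbf S)\boldsymbol\eta=\tilde{\mathbf U}'\tilde{\mathbf M}+O_p(n^{1/2}\|H\|^2).\tag{4.5}$$

By Lemma 2 again, $|\tilde{\mathbf U}'\tilde{\mathbf M}|\le\|\tilde{\mathbf U}\|\,\|\tilde{\mathbf M}\|=O_p(n\|H\|^4)$. Divide by $\|\tilde{\mathbf B}\|^2$ and use Lemma 3. ∎

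### 4.2. Proof of Theorem 2

Put $\hat u(x)=\mathbf S(x)'\mathbf B$ and $\mathbf w(x)=\mathbf S(x)-\hat u(x)\mathbf b/\|\tilde{\mathbf B}\|^2$. By (4.4),

$$\hat m(x)-m(x)=\{\mathbf S(x)'\mathbf M-m(x)\}-\hat u(x)(E_n\hat\alpha-\alpha)+\mathbf w(x)'\boldsymbol\varepsilon.\tag{4.6}$$

The first two terms form the conditional bias, and the last has conditional variance at most $c\|\mathbf w(x)\|^2$.

If $Z_1,\dots,Z_n$ are nonnegative with average $\bar Z$, at most $n/t$ of them exceed $t\bar Z$. If they are also exchangeable, it follows that $P(Z_i>t\bar Z)\le1/t$. Apply this to $\tilde M_i^2$, $\|\mathbf S(X_i)\|^2$ and $\tilde B_i^2$. Lemmas 2 and 3 give

$$\tilde M_i=O_p(\|H\|^2),\qquad\|\mathbf S(X_i)\|^2=O_p(N^{-1}),\qquad\hat u(X_i)=B_i-\tilde B_i=O_p(1).$$

Since $\|\mathbf b\|/\|\tilde{\mathbf B}\|^2=O_p(n^{-1/2})$, we obtain $\|\mathbf w(X_i)\|^2=O_p(N^{-1})$. The theorem follows from (4.6) and Theorem 1. ∎

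### 4.3. Proof of Theorem 3

By (4.4), the ratio in (3.1) equals $\mathbf b'\boldsymbol\varepsilon/\mathrm{SD}_n(\mathbf b'\boldsymbol\varepsilon)$. Lemma 3 gives $\max_i|b_i|/\|\mathbf b\|=o_p(1)$, so (3.1) follows from Lemma 4.

The probability in (3.2) is therefore $\Phi(t-\Delta_n)+o_p(1)$, where

$$\Delta_n=\tilde{\mathbf B}'\tilde{\mathbf M}/(\mathbf b'\mathbf V\mathbf b)^{1/2}.$$

Thus (3.2) is equivalent to $\Delta_n=o_p(1)$. By Lemma 3 and Condition 6, $\mathbf b'\mathbf V\mathbf b/n$ lies between two positive constants with probability tending to one. In view of (4.5), $\Delta_n=o_p(1)$ if and only if $n^{-1/2}\tilde{\mathbf U}'\tilde{\mathbf M}=o_p(1)$. The latter quantity is $O_p(n^{1/2}\|H\|^4)$ by Lemma 2, so $n\|H\|^8\to0$ suffices.

Taking expectations in (3.2) and using bounded convergence gives the unconditional limit. ∎

### 4.4. Proof of Theorem 4

At a fixed point we use the standard bound on local polynomial weights (compare Tsybakov [14, Section 1.6]), with an error probability that will also serve in subsection 4.5. Let $T(x)$ be the number of sample points in $x+H[-kr,kr]^2$. At most $T(x)$ of the weights $S_j(x)$ are nonzero.

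**LEMMA 5.** *Assume Condition 4, that $K$ is continuous with compact support, and that $X$ has a bounded density. Fix $\lambda>0$. There is a constant $c$ such that, for all large $n$ and every $x$ with $\|\Gamma_n(x)^{-1}\|\le\lambda$, the event*

$$G(x)\text{ is invertible},\qquad\max_j|S_j(x)|\le c/N,\qquad T(x)\le cN\tag{4.7}$$

*has probability at least $1-cN^{-2}$. The same holds conditionally on $X_i=x$.*

*Proof.* The count $T(x)$ and each entry of $G(x)$ are sums of $n$ independent, uniformly bounded terms. Each term is nonzero with probability at most $c|H|$. The fourth central moment of such a sum is at most $c(N+N^2)$. By Markov's inequality, for every $x$ and $t>0$,

$$P\{\|G(x)/N-\Gamma_n(x)\|>t\}+P\{|T(x)-ET(x)|>tN\}\le ct^{-4}N^{-2}.\tag{4.8}$$

Take $t=1/(4\lambda)$. Outside these two events, $T(x)\le cN$ and $\|G(x)^{-1}\|_{\rm op}\le2\lambda/N$. Since $z_j(x)K_j(x)$ is bounded, (2.1) gives (4.7).

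Conditioning on $X_i=x$ replaces one term of each sum by a bounded constant. This moves $G(x)/N$ and $T(x)/N$ by $O(N^{-1})$, so the same bounds hold for large $n$. ∎

To prove the theorem, work on the event (4.7), whose probability tends to one. There $\sum_j|S_j(x)|\le c$ and $\|\mathbf S(x)\|^2\le c/N$. Also, by (2.2),

$$1=\Big(\sum_jS_j(x)\Big)^2\le T(x)\|\mathbf S(x)\|^2,$$

so $\|\mathbf S(x)\|$ has exact order $N^{-1/2}$.

By (4.2) and (4.3),

$$\mathbf S(x)'\mathbf M-m(x)=O_p(\|H\|^2),\qquad \hat u(x)=\mathbf S(x)'\mathbf U+\mathbf S(x)'\boldsymbol\eta=O_p(1).$$

Lemma 3 and $|H|\to0$ then give $\|\mathbf w(x)-\mathbf S(x)\|=O_p(n^{-1/2})=o_p(N^{-1/2})$. Consequently $\|\mathbf w(x)\|$ has exact order $N^{-1/2}$ in probability, while $\max_j|w_j(x)|=o_p(N^{-1/2})$.

The rate now follows from (4.6) and Theorem 1. The conditional normal limit follows from Lemma 4, and the unconditional one from bounded convergence. ∎

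### 4.5. Proof of Lemma 1 in Case (b)

Apply Lemma 5 conditionally on each $X_i$. The probability that (4.7) fails at some sample point is at most

$$cnN^{-2}=\frac{c}{n|H|^2}\to0.$$

Outside this event, (2.2) holds at every $X_i$ and $\|\mathbf S(X_i)\|^2\le c/N$. The cell containing $X_i$ holds at most $T(X_i)\le cN$ sample points. Hence $L\le c$. ∎

### 4.6. Verification of Remark 2

Put $v_j=(X_j-X_1)/h$ and $\mu=\int v_1^2K(v)\,dv>0$, where the integral is the second moment of the first coordinate under $K$. The function $m(x)-\|x-X_1\|^2$ is affine in $x$, so (2.2) gives

$$-h^{-2}\tilde M_1=a'\{G(X_1)/N\}^+\,N^{-1}\sum_jK_j(X_1)z_j(X_1)\|v_j\|^2.$$

Condition on $X_1$, which is almost surely interior to the square. By Chebyshev's inequality, $G(X_1)/N$ converges in probability to $\mathrm{diag}(1,\mu,\mu)$, and the normalized sum converges in probability to $(2\mu,0,0)'$. Therefore $h^{-2}\tilde M_1\to-2\mu$ in probability.

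By exchangeability, the expected proportion of indices with $|\tilde M_i|<\mu h^2$ tends to zero. Since $u=m$, with probability tending to one,

$$\tilde{\mathbf U}'\tilde{\mathbf M}=\|\tilde{\mathbf M}\|^2\ge\tfrac12\mu^2nh^4.$$

The remainder in (4.5) is $o_p(nh^4)$ because $nh^4\to\infty$. Together with Lemmas 2 and 3, this shows that, with probability tending to one, the conditional bias is positive and of exact order $h^4$, and $\Delta_n$ is positive and of exact order $n^{1/2}h^4=n^{1/2-4\gamma}$. The assertions of Remark 2 now follow from subsection 4.3. ∎
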